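# Exact Mind Change Tradeoffs for Vacillatory Function Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Sharma proved that a vacillating function learner with at most $c$ set mind changes can be simulated, for $1\le j\le c$, with vacillation bound $j$ and $2c-j$ queue mind changes. They left open the optimal cost when the given learner has a fixed vacillation bound $i$. We determine this cost exactly for all $c$ and all $j<i$, both for set and for queue mind changes of the simulator. For queues with $j\ge i$ we determine it to within one mind change. For sets the cost grows linearly in $c$, at a rate within $1/i$ of $1+\sqrt{(i-j)/(i-1)}$. The rate for replacing sets by queues of the same size tends to the golden ratio.

## 1 Introduction

Write $N$ for the natural numbers and $f[n]$ for the sequence $(f(0),\ldots,f(n-1))$. A learning machine reads longer and longer segments $f[n]$ of a computable function and conjectures programs for it. In the model of Gold (1967) it must settle on one correct program. Barzdin and Podnieks (1973) allowed it to alternate forever among finitely many correct programs and showed that no new classes become learnable (see also Case and Smith (1983)).

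Case, Jain and Sharma (1995), cited below as CJS, found that vacillation does help when mind changes are bounded. In their criterion $\mathbf{Sfex}_{i,c}$, the current conjecture must belong to a set of at most $i$ programs, and this set may change at most $c$ times. In $\mathbf{Qfex}_{i,c}$ a queue takes the place of the set. Their main simulation result, Theorem 18, is

$$\mathbf{Sfex}_{*,c}\subseteq\mathbf{Qfex}_{j,2c-j}\qquad(1\le j\le c),\tag{A}$$

where $*$ allows finite sets of any size.

For fixed $i$ and $j$, the bound (A) has growth rate $2$ in $c$. Their Theorem 28 gives another upper bound when $j\ge i$. Their lower bounds, Theorems 38 and 39, have rate $1+\frac{i-1}{i+j-2}$ for queues and $1+\frac{i-j}{i-1}$ for sets. They posed the problem of closing the gap, and we know of no later improvement on either side.

We close it for simulations of $\mathbf{Sfex}_{i,c}$ that lower the vacillation bound. For $j<i$ and $\mathbf Y\in\{\mathbf{Sfex},\mathbf{Qfex}\}$, Theorems 6 and 11 give

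$$\mathbf{Sfex}_{i,c}\subseteq\mathbf Y_{j,c'}\iff c'\ge c+E(c-1),\tag{B}$$

where $E$ is given by an explicit recurrence (Definition 4). For example,

$$\mathbf{Sfex}_{3,c}\subseteq\mathbf{Sfex}_{2,c'}\iff c'\ge c+\lfloor 2(c-1)/3\rfloor.\tag{C}$$

For queues with $j\ge i$, the least $c'$ is $c+E(c-1)$ or one less. Our simulation contains (A) as a special case. In general neither of the earlier bounds has the right growth rate:

| Simulation | Rate known from CJS | True rate |
|---|---|---|
| sets of size 3 by sets of size 2 | between $3/2$ and $2$ | $5/3$ |
| sets of size 3 by queues of size 2 | between $5/3$ and $2$ | $7/4$ |
| sets of size 101 by sets of size 100 | between $1.01$ and $2$ | $1.1$ |
| sets by queues of equal size $i\to\infty$ | between $3/2$ and $2$ | $(1+\sqrt5)/2$ |

The new lower bound exploits the fact that the sets are chosen with hindsight. After a long run of new conjectures, a machine may return at no cost to *any* $i-1$ of them, so a simulator must be ready for all of them. The new simulation counters this by abandoning old conjectures as soon as it can afford to pay for those that return.

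Several tools come from earlier work. The "youngest program" rule in our queue case is the stack discipline behind (A). Our diagonalization uses self-describing functions and the operator recursion theorem of Case (1974), as does Claim 29 of CJS. Lemma 7 rests on the greedy method for optimal paging and interval selection (Belady (1966), Carlisle and Lloyd (1995), Faigle and Nawijn (1995)). For other criteria, inclusion problems were treated as games by Kummer and Stephan (1994) and Ambainis et al. (1997). Kalyanasundaram and Velauthapillai (1995) compared teams with bounded mind changes.

## 2 Preliminaries

We fix an acceptable programming system $\varphi$ and a pairing function $\langle\cdot,\cdot\rangle$ (Rogers (1967)). A *segment* is a finite sequence of numbers, and $\subseteq$ on segments is the prefix order. We write $\sigma^-$ for $\sigma$ without its last value. Intervals such as $[\sigma,\tau]$ and $(\sigma,\tau]$ refer to the prefix order.

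A *learning machine* $\mathbf M$ computably maps segments to programs or to ?. It never returns to ? after giving a program. Its *final programs* on $f$ are those it outputs infinitely often.

**Definition 1** (CJS) A sequence of sets, or of queues, is *$j$-valid for $\mathbf M$ on $f$* if the following hold.

1. Each term has at most $j$ entries.
2. Term $t$ contains $\mathbf M(f[t])$ if that is a program.
3. Term $t$ arises from the preceding term (empty for $t=0$) by possibly adding the program $\mathbf M(f[t])$ and possibly deleting entries. Queues add at the rear and delete from the front.
4. The sequence converges, and the elements of its limit are the final programs.

A *mind change* is a step at which a non-empty term changes.

**Definition 2** (CJS) $\mathbf M$ *$\mathbf{Sfex}^a_{j,c}$-identifies* $f$ if it outputs finitely many programs on $f$, each final program differs from $f$ at no more than $a$ arguments, and some $j$-valid sequence of sets has at most $c$ mind changes. The collection $\mathbf{Sfex}^a_{j,c}$ consists of the classes of recursive functions so identified by a single machine. Using queues defines $\mathbf{Qfex}^a_{j,c}$. A superscript $0$ is omitted.

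A *load* is a step of a valid sequence that cannot be effected by deletions alone. It adds the current output. Every load except the first is a mind change.

A list of programs has *width* at most $j$ if, for each position, at most $j$ programs occur both at or before it and at or after it.

**Lemma 3** *Let $w$ be a list of width at most $j$ with at most $c$ distinct programs. Suppose that the programs output by $\mathbf M$ on $f$ form $w$, followed, if $w$ is finite, by one program repeated forever. If the final programs compute $f$, then $\mathbf M$ $\mathbf{Sfex}_{j,c}$-identifies $f$.*

Proof. Along $w$, change the set only when a program first occurs. Add that program and drop those that do not occur again in $w$. One further change produces the set of final programs. ∎

## 3 The Cost of Changing the Vacillation Bound

### 3.1 Definitions

Fix $i\ge2$, $j\ge1$ and $c\ge1$, and put $I=i-1$ and $J=j-1$. We treat two cases together.

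- *Set case:* $\mathbf Y=\mathbf{Sfex}$, $j<i$ and $g=J$.
- *Queue case:* $\mathbf Y=\mathbf{Qfex}$, $j$ is arbitrary and $g=0$.

In both cases let $d=I-g$, so that $d\ge1$. In the omitted cases ($i=1$, or sets with $j\ge i$), $c$ mind changes clearly suffice, and they are necessary by Theorem 16 of CJS.

**Definition 4** Let $E(n)=0$ for $n\le J$. For $n>J$ let

$$E(n)=\max_{J<L\le n}\min\{\alpha_n(L),\beta_n(L)\},\tag{D}$$

where

$$\alpha_n(L)=L-J+E(n-L),\qquad \beta_n(L)=\begin{cases}d+E(n-L+I)&\text{if }L>I,\\ \infty&\text{otherwise.}\end{cases}$$

Put $T(n)=n+E(n)$ and $W=1+T(c-1)=c+E(c-1)$. Finally, let

$$\rho=\max_{L\in N,\ L>J}\ \min\Big\{\frac{L-J}{L},\ \frac{d}{L-I}\Big\},$$

where the second fraction is read as $\infty$ for $L\le I$.

**Lemma 5**

*(a) $E(n)\le E(n+1)\le E(n)+1$. Hence $E(n)\le\max(0,n-J)$.*

*(b) For $n>J$, the maximum in (D) is attained at some $L\ge\min(n,j+d)$.*

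*(c) $\rho(n-J)\le E(n)\le\rho n$.*

Proof. (a) We use induction. The cases $n\le J$ follow from $E(J+1)=1$. For $n>J$, the first inequality follows by using the same $L$ for $n+1$ as for $n$. For the second, let $L$ be optimal for $n+1$. If $L=J+1$, then $E(n+1)\le1+E(n-J)\le 1+E(n)$. Otherwise $\alpha_n(L-1)=\alpha_{n+1}(L)-1$ and $\beta_n(L-1)\ge\beta_{n+1}(L)$.

(b) By (a), $\alpha_n$ is nondecreasing. Let $L'=\min(n,j+d)$ and $J<L<L'$. Then $\alpha_n(L)\le\alpha_n(L')$, and

$$\alpha_n(L)\le\alpha_n(L'-1)\le d+E(n-L'+1)\le\beta_n(L').$$

So $L'$ is at least as good as $L$.

(c) We use induction, the cases $n\le J$ being clear. Each $L>J$ satisfies $L-J\le\rho L$ or $d\le\rho(L-I)$. Accordingly $\alpha_n(L)\le\rho n$ or $\beta_n(L)\le\rho n$.

For the lower bound, let $L^*$ attain $\rho$ and take $L=\min(n,L^*)$. If $L=n$, then $\alpha_n(L)=n-J$. Otherwise $\alpha_n(L)\ge\rho L+\rho(n-L-J)$. If $L>I$, then $\beta_n(L)\ge\rho(L-I)+\rho(n-L+I-J)$. All these values are at least $\rho(n-J)$. ∎

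### 3.2 Simulation Results

**Theorem 6** $\mathbf{Sfex}_{i,c}\subseteq\mathbf Y_{j,W}$.

Fix a machine $\mathbf M$. Before proving the theorem we replace its nondeterministic bookkeeping by a computable labelling.

Suppose that $\mathbf M(\sigma)$ is a program. If there is a longest $u\subset\sigma$ with $\mathbf M(u)=\mathbf M(\sigma)$, call $(u,\sigma)$ an *arc*. It *crosses* the segments strictly between $u$ and $\sigma$. The arc is *kept* if each segment it crosses is crossed by fewer than $I$ kept arcs ending at proper prefixes of $\sigma$. In that case put $\mathrm{pred}(\sigma)=u$ and give $\sigma$ the label of $u$. If no kept arc ends at $\sigma$, give $\sigma$ a new label.

Let $n(\sigma)$ be $c$ minus the number of labels on prefixes of $\sigma$. A *node* is a labelled segment with $n(\sigma)\ge0$. A *root* is a minimal node. A *claim* is a node $\sigma$ such that $\varphi_{\mathbf M(\sigma)}$ extends $\sigma$.

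The claims with a given label form a chain closed under pred. In particular, pred is injective on claims. We fix an effective enumeration of the claims, without repetition, in which $\mathrm{pred}(\sigma)$ precedes $\sigma$.

**Lemma 7** *Let $\mathbf M$ $\mathbf{Sfex}_{i,c}$-identify $f$. If there is a shortest $\sigma\subset f$ with $n(\sigma)<0$, then $\mathbf M(\sigma)$ computes $f$. Otherwise infinitely many prefixes of $f$ are claims.*

Proof. The second assertion follows by considering any final program.

For the first, consider the arcs ending at prefixes of $\sigma$, ordered by their ends. Call a set of them *admissible* if no segment is crossed by more than $I$ of its members. The set $G$ of kept arcs is admissible, and we show that it has maximum size.

Choose an admissible $O$ of maximum size that agrees with $G$ as long as possible. A first disagreement $e$ must lie in $G-O$. Adding $e$ to $O$ overloads some shortest segment $y$. Since $G$ is admissible, $y$ is crossed by an arc $e'\in O$ that ends after $e$. Then $e'$ crosses every overloaded segment, and exchanging $e'$ for $e$ contradicts the choice of $O$.

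Now take an $i$-valid sequence with at most $c$ mind changes. The arcs throughout which their program stays in the set form an admissible set. Indeed, those crossing $y$ have distinct programs, all different from $\mathbf M(y)$. Every labelled prefix that does not end such an arc is a load. By the maximality of $G$, there are at least as many loads up to $\sigma$ as labels, namely $c+1$. So the set never changes after $\sigma$, and $\mathbf M(\sigma)$ is a final program. ∎

For nodes $b\subseteq\sigma$ define

$$R(b,\sigma)=\begin{cases}n(\sigma)&\text{if $b$ is a root,}\\ i+n(b)-(\text{number of labels on }[b,\sigma])&\text{otherwise.}\end{cases}$$

Thus $R(b,\cdot)$ drops by one whenever a label occurs for the first time since $b$. A label on $[b,\sigma]$ is that of $b$, or is created after $b$, or arrives by one of at most $I$ kept arcs crossing $b$. Hence

$$R(b,\sigma)\ge n(\sigma)\ge0.\tag{E}$$

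Proof of Theorem 6. The simulating machine will draw its programs from a succession of *sessions*. A session is a triple $(s,b,x)$, where $b\subseteq s$ are nodes and $x\in N$. Informally, it starts at $s$, remembers the labels seen since $b$, and has so far been charged for $x$ programs.

Within a session we define a counter $X$, a base $B$, *birth* nodes and *cheap* nodes. The node $s$ is a birth node and is not cheap, and we put $X(s)=x$ and $B(s)=b$. For nodes $\sigma\supset s$ we proceed recursively.

1. $\sigma$ is a birth node if its label does not occur on $[B(\sigma^-),\sigma^-]$.
2. $X(\sigma)=X(\sigma^-)+1$ at a birth node, and $X(\sigma)=X(\sigma^-)$ otherwise.
3. $\sigma$ is cheap if $X(\sigma)-g+T(I+n(\sigma))\le W$. In the queue case we also require it to be a birth node.
4. $B(\sigma)$ is the longest cheap $y\in(s,\sigma]$ such that at least $g$ non-birth nodes $z\in(y,\sigma]$ have $\mathrm{pred}(z)\subset y$. If there is none, $B(\sigma)=b$.

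These notions are computable, and $B$ is monotone along paths. Every non-birth node $z$ satisfies

$$\mathrm{pred}(z)\supseteq B(z^-).\tag{F}$$

At each birth node one program of the session is *born*. At any time the graph of this program is a node, at which we say it *sits*. From the outset it sits at its birth node. *Moving* it to a longer node means extending its graph to that node. It *covers* all nodes from its birth node to the node where it sits, inclusive. Among the programs born on a path, those born at longer nodes are *younger*.

The session handles all claims $\sigma\supset s$, in the order of enumeration, by the following rule.

> **Set case.** Call a node *closed* if it is $s$, or if it is not cheap and is currently covered by $j$ programs.
>
> 1. If $\sigma$ is a birth node, *pass*.
> 2. Otherwise let $u=\mathrm{pred}(\sigma)$ and let $v$ be the longest closed node in $[s,\sigma]$. If some program sits in $[\max(u,v),\sigma)$, move the one at the shortest such node to $\sigma$.
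> 3. If there is no such program, pass if $\sigma$ is covered, and otherwise *fail* with *witness* $v$.
>
> **Queue case.** Consider the $j$ youngest programs born on $[s,\sigma]$, or all of them if there are fewer.
>
> 1. If one of them sits at a node comparable with $\sigma$, take the youngest such program. Pass if it covers $\sigma$, and otherwise move it to $\sigma$.
> 2. If none does, fail. Let $o=\max(s,B(\sigma))$. The witness is $o$ if $[o,\sigma]$ has at most $j$ birth nodes, and otherwise it is the last birth node of $[o,\sigma]$.

By the s-m-n theorem, distinct indices for all these programs can be computed from the session and the birth node. No program is moved to a birth node, and at most one program ever sits at a given node. In the set case, a node that is not cheap is never covered by more than $j$ programs.

A failure changes nothing within the session. A failure at $\sigma$ with witness $v$ defines the *successor* session $(\sigma,B(v),X(\sigma)+1)$. The next two lemmas show that a failure occurs only after many labels have branched away from $\sigma$.

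**Lemma 8** *In step 2 of the set case, if $v\subset u$ and no program sits at $u$, then no program sits in $[v,u]$.*

Proof. Call $y$ *vacant* if no program sits in $[y',y]$, where $y'$ is the longest closed node in $[s,y]$. A vacant node stays vacant, because closed nodes stay closed and a move into $[y',y]$ must start in that interval.

We use induction on the claims handled. The claim $u$ was handled earlier. If it is not a birth node and nothing was moved to it, then it was vacant at that time by the induction hypothesis.

Otherwise a program once sat at $u$ and was moved on by a claim $\sigma'\ne\sigma$. By injectivity, $\mathrm{pred}(\sigma')\subset u$. The choice of the shortest node, together with the induction hypothesis for $\sigma'$, shows that $u$ was vacant after that move. ∎

An *exit* from $[b',\sigma]$ is a claim $z\supset s$ that is incomparable with $\sigma$ and has $\mathrm{pred}(z)\in[b',\sigma]$. Distinct exits have distinct labels, since the claims of one label form a chain.

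**Lemma 9** *Suppose the session fails at $\sigma$ with witness $v$. Then there are at least $h+X(\sigma)-X(v)$ exits from $[B(v),\sigma]$, where either*

*(a) $h=j$, $v\ne s$, and $v$ violates the inequality defining cheap nodes; or*

*(b) $h=1$, and $v=s$ or $v=B(v)$.*

Proof. *Set case.* Let $h=1$ if $v=s$, and $h=j$ otherwise. Exactly $h+X(\sigma)-X(v)$ programs cover $v$ or are born on $(v,\sigma]$. By Lemma 8 and the failure, none sits in $[v,\sigma)$ and none covers $\sigma$. So each sits at an extension of $v$ incomparable with $\sigma$.

For each of these programs take the first claim $z$ incomparable with $\sigma$ to which it was moved. That move started at a prefix of $\sigma$ extending $\mathrm{pred}(z)$. Also $z\supset v$, so (F) gives $\mathrm{pred}(z)\supseteq B(v)$. Thus $z$ is an exit, and different programs give different exits.

*Queue case.* For a node $y\supset s$, let $\mu(y)$ count the programs born at proper prefixes of $y$ that cover $y$ at the time of the failure. Let $\nu(y)$ count the non-birth claims $z\supseteq y$ with $\mathrm{pred}(z)\subset y$. We prove $\mu(y)\le\nu(y)$ by induction over the finitely many $y$ with $\mu(y)>0$, longest first.

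Suppose a program $q$ sits at $y$. No older program was moved to an extension of $y$, because $q$ would have been preferred. Any younger program born on $[s,y]$ was already incomparable with $y$ when $q$ was moved there. So only $q$ covers $y$. Since $\mu(y)>0$, the program $q$ was moved to $y$, and $y$ is a non-birth claim. Hence $\mu(y)=1\le\nu(y)$.

Suppose no program sits at $y$. Let $\delta=1$ if $y$ is a birth node and $\delta=0$ otherwise. Summing over the children $y'$ of $y$ gives

$$\mu(y)+\delta=\sum\mu(y')\le\sum\nu(y')\le\nu(y)+\delta.$$

For the last inequality, note that at most one claim has predecessor $y$. If one does and $\delta=0$, then $y$ itself is counted by $\nu(y)$. This completes the induction.

Now $o$ is a birth node, $B$ is constant on $[o,\sigma]$, and no node of $(o,\sigma]$ is cheap. If $v=o$, take $h=1$, and (b) holds. Otherwise take $h=j$, and (a) holds. In both cases the failure shows that at least $h+X(\sigma)-X(v)$ programs born on $[o,\sigma]$ sit at nodes incomparable with $\sigma$.

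Each of them is counted by $\mu(y)$ for some $y\not\subseteq\sigma$ with $y^-\in[o,\sigma)$. By (F), the claims counted by the corresponding $\nu(y)$ are exits, and they are distinct for distinct $y$. ∎

Say that a label is *lost at* $\sigma$ if one of its claims is incomparable with $\sigma$. Let $D(b,\sigma)$ count the labels on $[b,\sigma]$, other than that of $\sigma$, that are not lost at $\sigma$. This number is used only in the analysis. A session $(s,b,x)$ is *sound* if

$$x+D(b,s)+T(R(b,s))\le W.$$

For every root $s_0$, the session $(s_0,s_0,1)$ is sound.

**Lemma 10** *In a sound session, $X(v)\le W$ for all nodes $v\supseteq s$, and every successor is sound.*

Proof. Fix $v$ and let $b'=B(v)$. If $b'=b$, put $o=s$ and $x_0=x$. Otherwise put $o=b'$ and $x_0=X(b')-g$. Let $m=R(b',o)$ and $D_0=D(b',o)$. Soundness in the first case, and cheapness of $b'$ in the second (where $D_0=0$), give

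$$x_0+D_0+T(m)\le W.\tag{G}$$

Let $L=m-R(b',v)$. This counts the labels whose first occurrence on $[b',v]$ comes after $o$. Every birth node in $(o,v]$ is such a first occurrence, since $B$ is monotone. In the second case so are at least $g$ non-birth nodes. Therefore

$$X(v)\le x_0+L.\tag{H}$$

Since $L\le m$, we get $X(v)\le W$.

Now let $v$ witness a failure at $\sigma$, and take $h$ from Lemma 9. We show that

$$L+1-h+E(m-L)\le E(m).\tag{I}$$

In case (b) of that lemma, $L=0$ and $h=1$, so (I) holds. In case (a), (E) gives $n(v)\le m-L$. With (G) and (H) this yields

$$x_0+L-g+T(I+m-L)>W\ge x_0+T(m),$$

that is, $d+E(m-L+I)>E(m)$. If $L>J$, then (D) forces $\alpha_m(L)\le E(m)$, which is (I). If $L\le J$, then (I) follows from the monotonicity of $E$.

Put $R'=R(b',\sigma)$, so that $R'\le m-L$. At most $D_0+1+m-R'$ labels on $[b',\sigma]$ are not lost at $s$, and a label lost at $s$ is lost at $\sigma$. The label of an exit is lost at $\sigma$ but not at $s$, because its chain of claims contains an extension of $s$. The label of the claim $\sigma$ is not lost at $\sigma$. So Lemma 9 gives

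$$D(b',\sigma)\le D_0+m-R'-\big(h+X(\sigma)-X(v)\big).$$

Using (H), (I) and (G) in turn,

$$\begin{aligned}X(\sigma)+1+D(b',\sigma)+T(R')&\le x_0+D_0+m+\big(L+1-h+E(m-L)\big)\\&\le x_0+D_0+T(m)\le W.\end{aligned}$$

Thus the successor is sound. ∎

We can now describe the simulating machine $\mathbf M'$. On input $f$ it builds a list of programs. With each datum it performs one more step of the procedure below. It then outputs the next unused list entry, or repeats its previous output (initially ?) if there is none.

> Wait for a root $s_0\subset f$. Enter the session $(s_0,s_0,1)$ and set $\tau=s_0$. Run through the claims $\sigma$ in the order of enumeration, waiting for enough data to compare each with $f$. Ignore $\sigma$ unless $\tau\subset\sigma\subset f$. Otherwise compute how the current session $(s,b,x)$ handles $\sigma$.
>
> 1. If it passes, do nothing.
> 2. If it moves $q$, list the programs born on $[s,\sigma]$ that are not yet listed, oldest first. Then list $q$ and set $\tau=\sigma$.
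> 3. If it fails, enter the successor session and set $\tau=\sigma$.

There is one exception. If $\mathbf M'$ reads a shortest $\sigma$ with $n(\sigma)<0$, it outputs $\mathbf M(\sigma)$ from then on.

Let $\mathbf M$ $\mathbf{Sfex}_{i,c}$-identify $f$. All sessions entered are sound, and their counters increase strictly, so only finitely many are entered. The number of distinct programs listed never exceeds the current $X(\tau)$, which is at most $W$.

*The final programs are correct.* If the exception occurs, this is Lemma 7. Otherwise there are infinitely many claims on $f$. Suppose the list were finite. Then the last session passes on almost all of these claims, and each claim passed is covered by one of the finitely many programs born on $f$. One such program covers arbitrarily long prefixes of $f$, so it is moved to infinitely many claims on $f$. This is a contradiction. So the list is infinite, and every program listed infinitely often computes $f$.

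*Mind changes in the set case.* Locate each list entry at the birth node or claim that caused it. Within a session these locations increase strictly, and different sessions use different programs.

Consider an entry located at $y$. Every program listed both at or before it and at or after it eventually covers $y$. If $y$ is not cheap, there are at most $j$ such programs.

If $y$ is cheap, each such program other than the one listed at $y$ was moved from a proper prefix of $y$ to a claim $z$ with $y\subset z\subset f$. This $z$ is a non-birth node with $\mathrm{pred}(z)\subset y$. After $g=J$ such nodes on $f$, the base extends $y$, and (F) rules out any more. Again there are at most $j$ programs.

So the list has width at most $j$. Repeating entries in place does not alter the width, and Lemma 3 applies.

*Mind changes in the queue case.* Append each program to the queue at its first output, and retain the last $j$ entries. A moved program is among the $j$ youngest, so it is in the queue when needed. This uses at most $W-1$ mind changes.

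When $q$ is moved to $\sigma\subset f$, all younger programs born on $[s,\sigma]$ are already incompatible with $f$. After the last birth on $f$ in the last session, the program chosen can therefore only become older. Hence the output is eventually constant, as it also is under the exception. One more mind change reduces the queue to the final program. This proves Theorem 6. ∎

### 3.3 Separation Results

Let $\varepsilon=0$ if $j<i$, and $\varepsilon=1$ otherwise. The lower bound holds even if the simulator is allowed a fixed number of anomalies.

**Theorem 11** *For all $a\in N$ and $c'<W-\varepsilon$, $\ \mathbf{Sfex}_{i,c}-\mathbf Y^a_{j,c'}\ne\emptyset$.*

Proof. Let $\mathbf M_0$ output $p$ on any segment ending in a value $\langle p,e\rangle$, and ? on the empty segment. Let $\mathcal C$ be the class of recursive functions that $\mathbf M_0$ $\mathbf{Sfex}_{i,c}$-identifies. Suppose that $\mathbf M$ $\mathbf Y^a_{j,c'}$-identifies $\mathcal C$.

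The operator recursion theorem provides an effective sequence of distinct programs whose indices may be used in defining their own graphs. We call these *our* programs. We build a segment $\sigma$, initially empty. The graph of each of our programs not yet discarded is a prefix of $\sigma$. Until the very last acceptance we also maintain:

> (J) The outputs of $\mathbf M_0$ along $\sigma$ form a list of width at most $i$ with at most $c$ distinct programs.

To *probe* one of our programs $p$, let $w=\langle p,e\rangle$, where $e$ is the serial number of the probe. Extend $\varphi_p$ to $\sigma w^l$ for $l=1,2,\ldots$. Meanwhile search for a program $q$ such that

- $\mathbf M$ outputs $q$ on some $\sigma w^{l'}$ with $1\le l'\le l$;
- $\varphi_q$ takes the value $w$ at more than $a$ arguments; and
- $q$ was not the answer to an earlier rejected probe.

The first $q$ found is the *answer*. We then either *accept*, replacing $\sigma$ by $\sigma w^l$, or *reject*, keeping $\sigma$ and discarding $p$.

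Every probe ends. Otherwise $\varphi_p=\sigma w^\infty$, which lies in $\mathcal C$ by (J) and Lemma 3. A final program of $\mathbf M$ on this function meets the first two conditions. It also meets the third, because a rejected answer takes a value outside the range of this function at more than $a$ arguments.

A *push* probes unused programs, rejecting until the answer is a program that $\mathbf M$ has not output on any prefix of $\sigma$. It accepts that probe. Each rejection excludes one of finitely many old outputs, so every push ends.

The construction begins with one push, of a program $p$, and then calls $\mathrm{Round}(c-1,\{p\})$. In a call $\mathrm{Round}(n,P)$, the set $P$ consists of $h+1$ of our programs, where $h\in\{0,I\}$ and $h\le n$. Exactly $c-(n-h)$ pushes have been made at that point.

> **Round$(n,P)$**
>
> 1. If $n\le J$, make $n-h$ pushes and end the rounds.
> 2. Choose $L$ as in Lemma 5(b). Make $k=L-h$ pushes and let $r=\min(k,j-g)$. *Mark* the answers of the last $r$ pushes; nothing else is marked. Of the $L+1$ programs in $P$ or just pushed, the most recently accepted is *active* and the others are *in reserve*. Set $A=0$.
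> 3. Probe a program in reserve, or an active one if the reserve is empty. If the answer is marked, reject and repeat this step. Otherwise accept, mark the answer, make the probed program active, and increase $A$ by one.
> 4. If $A=L+1-r$, go to $\mathrm{Round}(n-L,\{p'\})$, where $p'$ is the program just accepted.
> 5. If $L>I$ and $I$ programs have passed from the reserve to being active, go to $\mathrm{Round}(n-L+I,P')$, where $P'$ is the set of active programs.
> 6. Return to step 3.

We have $k\ge0$ because $j+d>I$. Before each probe in step 3, at most $r+A\le L$ answers are marked, and each can be rejected only once. So a program is always left to probe, and the round ends. If it ends in step 5, then step 3 has probed only reserve programs. In that case $A=I$ and $P'$ has $I+1$ elements. The parameter $n$ decreases from round to round.

To check (J), note that $c$ pushes are made up to the end of the rounds, and at most $I$ reserve programs become active in any round. At a position within a push, any other program occurring both earlier and later is one of these. At a position within step 3, only these and the initially active program count towards the width.

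After the rounds make one last push, of a program $p$, and let $f=\varphi_p=\sigma\langle p,0\rangle^\infty$. By Lemma 3, $f\in\mathcal C$. Fix any $j$-valid sequence for $\mathbf M$ on $f$, of sets or queues according to the case.

**Claim 12** *A round that reaches step 2 contains at least $k+A-(j-r)$ loads, where $A$ has its final value.*

Proof. The answer of each push is loaded when first output, which gives $k$ loads. The $A$ answers accepted in step 3 are distinct. If $r=0$, then $k=0$, and at most $j$ of these answers are stored when the round begins. The others must be loaded during the round.

Let $r\ge1$. Let $t$ and $t'$ be the steps at which the first and last of the $r$ initially marked answers are first output. Suppose an answer accepted in step 3 is not loaded in this round after $t$. Then it is stored from before $t$ until after $t'$. At $t'$ it is stored together with all $r$ initially marked answers. For sets this holds because $r=1$, and for queues because they were appended behind it.

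So at most $j-r$ of the $A$ answers escape a load after $t$. The loads of the others differ from the $k$ already counted. ∎

We show by induction on $n$ that the rounds from $\mathrm{Round}(n,P)$ onward contain at least $T(n)-h-\varepsilon$ loads. For $n\le J$, the $n-h$ pushes suffice. For $n>J$ we use Claim 12 and the fact that $\alpha_n(L),\beta_n(L)\ge E(n)$.

*Case 1: the round ends in step 4.* The number of loads is at least

$$k+L-J+T(n-L)-\varepsilon=n-h+\alpha_n(L)-\varepsilon.$$

*Case 2: it ends in step 5 and $r=j-g$.* The number of loads is at least

$$k+d+T(n-L+I)-I-\varepsilon=n-h+\beta_n(L)-\varepsilon.$$

*Case 3: it ends in step 5 and $r=k<j-g$.* Since $L\ge j$, we have $h=I$. Then $L<j+d$, so $L=n$ by the choice of $L$. The round contains at least

$$2k+I-j=(n-h)+(n-J)-1\ge T(n)-h-1$$

loads, which suffices if $\varepsilon=1$. If $j<i$, the next round has $n=L=h=I>J$ and $k=r=0$. It ends in step 4 and supplies at least $I-J\ge1$ further loads.

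Counting the first and last pushes as well, there are at least $T(c-1)+2-\varepsilon$ loads. So there are at least $W-\varepsilon>c'$ mind changes, a contradiction. ∎

Theorems 6 and 11 together give the characterization announced in the introduction.

**Corollary 13** *Let $a\in N$. If $j<i$, then $\mathbf{Sfex}_{i,c}\subseteq\mathbf Y^a_{j,c'}$ if and only if $c'\ge W$. In the queue case with $j\ge i$, the least such $c'$ is $W-1$ or $W$.*

A valid sequence with at most $c$ mind changes has sets of size at most $c+1$, so $\mathbf{Sfex}_{*,c}=\mathbf{Sfex}_{c+1,c}$. By Lemma 5(a), $W\le2c-j$ for $j\le c$. Thus Theorem 6 implies (A). We can also say when the bound in (A) is optimal.

**Corollary 14** *Let $2\le j<i$ and $c\ge j$. Then $2c-j$ mind changes are necessary if and only if $c\le2i-j$ in the set case, and if and only if $c\le2i-1$ in the queue case.*

Proof. Let $n=c-1$. The case $n=J$ is clear, so let $n>J$. Since $J\ge1$, Lemma 5(a) gives $\alpha_n(L)<n-J$ for $L<n$. Hence $E(n)=n-J$ exactly when $\beta_n(n)\ge n-J$. As $E(I)=I-J$, this means $n\le I+d$. ∎

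**Corollary 15** *For fixed $i$ and $j$, the least $c'$ with $\mathbf{Sfex}_{i,c}\subseteq\mathbf Y_{j,c'}$ satisfies $c'/c\to1+\rho$. Moreover $\theta-1/i<\rho\le\theta$, where*

$$\theta=\sqrt{\frac{i-j}{i-1}}\ \text{ in the set case},\qquad\theta=\frac{\sqrt{J^2+4I^2}-J}{2I}\ \text{ in the queue case}.$$

*In particular, for queues with $j=i$ the rate $1+\rho$ tends to $(1+\sqrt5)/2$ as $i\to\infty$.*

Proof. The first assertion follows from Corollary 13 and Lemma 5(c).

Put $L_0=I+d/\theta$. In both cases $1-J/L_0=\theta=d/(L_0-I)$. The first fraction in the definition of $\rho$ is nondecreasing in $L$ and the second is nonincreasing, so $\rho\le\theta$. Also $L_0\ge i$ and $L_0-J=\theta L_0\ge1$. Taking $L=\lfloor L_0\rfloor$ gives $\rho\ge1-J/L>\theta-1/L_0\ge\theta-1/i$. ∎

**Corollary 16** *The least $c'$ with $\mathbf{Sfex}_{3,c}\subseteq\mathbf Y_{2,c'}$ is $c+\lfloor2(c-1)/3\rfloor$ for sets and $c+\lfloor3(c-1)/4\rfloor$ for queues.*

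Proof. Here $\rho$ is $2/3$ and $3/4$ respectively, and the interval in Lemma 5(c) contains exactly one integer. ∎

## 4 Future Work

For queues with $j\ge i$ we have not decided between $W-1$ and $W$. The loss occurs only in Case 3 of the proof of Theorem 11. Since $\mathbf{Qfex}_{i,c}\subseteq\mathbf{Sfex}_{i,c}$, Theorem 6 also applies when the given learner uses queues, but the optimal cost for such learners remains open. So does the optimal cost when the given learner's final programs may have anomalies.
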